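\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\begin{document}

\title{Robust Real Summation with Pure Differential Privacy
Needs Nearly Logarithmically Many Shuffled Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balle, Bell, Gasc\'on and Nissim (2019) obtained private $n$-party real
summation in the shuffle model from $O(\log n)$ additive shares per party,
distributing the noise so as to withstand collusions and dropouts. They asked
for a lower bound greater than two on the number of messages. Constantly many
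messages were later shown to suffice when $\delta$ is inverse polynomial.

We show that for $\delta=0$ and robust protocols their message count is nearly
optimal. Fix any $\epsilon>0$ and $c>0$. A one-round protocol with a common
local randomizer that has mean squared error at most $n^{1-c}$, and stays
$\epsilon$-differentially private when only $n^{1-c}$ parties are honest, needs
$\Omega(\log n/\log\log n)$ messages per party in the worst case. The message
length and the analyzer are unrestricted. Conversely, $O(\log n)$ messages give
mean squared error $O_\epsilon(n/h)$ with any number $h\ge2$ of honest parties.

The lower bound rests on an inverse theorem that assumes neither privacy nor
robustness: a protocol with few messages and mean squared error far below $n$ is
approximately an additive secret sharing scheme, once messages that are
statistically linked to each other are counted as a single share.
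\end{abstract}

\section*{A remark on earlier work}

Balle et al.~\cite{note} combined the secure summation protocol of Ishai et
al.~\cite{ikos} with the distributed noise of Goryczka and Xiong~\cite{GX}.
Sharper analyses~\cite{BBGN,GMPV} show that $O(1)$ shares suffice when
$\delta\ge n^{-O(1)}$ and $n^{\Omega(1)}$ parties are honest. With all parties
honest, $1+o(1)$ messages in expectation are enough~\cite{GKMPS}.

For $\delta=0$, one message is no better than the local model~\cite{BC}.
Accurate real summation is possible with $O_\epsilon(\log^3n)$
messages~\cite{GGK,GKM}, and curator accuracy with polynomially
many~\cite{CY}. Ghazi et al.~\cite{GGK} proved that
$\Omega_\epsilon(\sqrt{\log n})$ \emph{bits} per party are necessary. Their
bound needs no robustness, but it says nothing about the number of messages once
a message has $\log n$ bits. The lower bound on the number of messages
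in~\cite{GMPV} is for secure summation and does not apply to differential
privacy with constant $\epsilon$. Our lower bound applies to every $\epsilon$
and every message length, but requires robustness. As in~\cite{GGK}, it examines
exponentially unlikely views obtained by tilting the distribution of the
messages. The difficulty is to find a tilt for an arbitrary protocol, and this
is what the inverse theorem provides.

\section{Preliminaries}

\paragraph{The shuffle model.}
A protocol consists of a local randomizer $\mathcal R$, common to all $n$
parties, and an analyzer $\mathcal A$. On input $x\in[0,1]$ the randomizer
outputs at most $m$ messages from a countable set $\YY$, with probabilities
measurable in $x$. The analyzer receives all messages in uniformly random order.
We call this sequence the \emph{view}. By padding with a dummy symbol, we assume
that $m\ge2$ and that $\mathcal R$ outputs exactly $m$ messages, in uniformly
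random order. This changes neither privacy nor accuracy.

\paragraph{Real summation and robustness.}
The mean squared error (MSE) of a protocol is the supremum over inputs of
$\EE(\mathcal A-\sum_ix_i)^2$. We write it as $\eta n$. In the local model
$\eta=\Theta_\epsilon(1)$. A protocol is \emph{$h$-robustly
$(\epsilon,\delta)$-private} if the view generated by $h$ parties alone is
$(\epsilon,\delta)$-differentially private. This is the guarantee left to $h$
honest parties when the others drop out or collude with the analyzer
(cf.~\cite{BCJM}). Additional honest parties only post-process this view.

\paragraph{Notation.}
We write $\|t\|$ for the distance from $t$ to the nearest integer, and $+$ for
the union of multisets. A function is \emph{unimodular} if its values are
complex numbers of modulus one. Constants in $O(\cdot)$ are absolute unless
indicated. A \emph{random party} is a pair $(x,y)$ with $x$ uniform in $[0,1]$
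and $y=\mathcal R(x)\in\YY^m$. Let $g$ be the law of $y$. For an exchangeable
law $p$ on $\YY^m$ and a sequence $B$ of at most $m$ messages, $p(B)$ is the
probability that a sample from $p$ begins with $B$. This depends only on the
multiset $B$. We write $y_T$ for the subsequence indexed by $T$.

\section{Accurate Protocols Are Additive}

In the protocol of Ishai et al.\ the messages of a party add up to its input. An
arbitrary protocol need not look like this. For instance, a party may cut a
share into pieces and attach the same long random tag to each piece. We first
make precise which messages belong together in this way.

Fix a scale $\Lambda\in[1,n]$. A multiset $B$ of messages is \emph{linked} if
\begin{equation}\label{eq:linked}
\Lambda g(B)\ \ge\ \prod_i\Lambda g(B_i)
\qquad\text{for every partition } B=B_1+\dots+B_j .
\end{equation}
Informally, among $\Lambda$ random parties, $B$ is more likely to come from one
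party than to be assembled from several. For $y$ with $g(y)>0$, let $\pi(y)$ be
the partition of the multiset $y$ that maximizes $\prod_B\Lambda g(B)$. We call
its parts the \emph{clusters} of $y$. To break ties, enumerate all multisets and
take the partition whose vector of multiplicities is lexicographically largest.
Any subfamily of the clusters is then the optimal partition of its own union,
under the same rule. In particular, clusters are linked. For each sequence $y$
we also fix a partition of its positions that realizes $\pi(y)$.

The inverse theorem says that clusters behave as additive shares. We prove it in
Section~\ref{sec:inverse}.

\begin{theorem}\label{thm:inverse}
For every $m$-message protocol for real summation with MSE $\eta n$, and every
$\Lambda\in[1,n]$, there are a real function $\phi$ on multisets of messages and
$c_0\in\RR$ such that a random party satisfies
\[
\EE\,\Big\|x-c_0-\sum_{B\in\pi(y)}\phi(B)\Big\|
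\ \le\ m^{O(m)}\Big(\eta+\frac\Lambda n\Big)^{1/12}.
\]
\end{theorem}

By~\eqref{eq:linked}, a cluster with more than one message contains a message of
probability at most $1/\Lambda$. So for finite $\YY$, all clusters are single
messages except with probability $m|\YY|/\Lambda$. When $|\YY|$ is much smaller
than $n$, the shares can therefore be taken to be the messages themselves.

\section{Pointwise Secure Summation}

For our upper bound we need a version of the protocol of Ishai et al.\ whose
security is multiplicative rather than statistical. The usual protocol fails
this test on views that correlate with a character of $\ZZ_q$. We give each such
view an explanation that does not depend on the inputs.

Let $\mathcal G$ be the family of densities on $\ZZ_q$, relative to the uniform
law, consisting of the constant $1$ and the functions
$u_{\chi,\omega}=1+\frac12\re(\omega\chi)$. Here $\chi$ ranges over the
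nontrivial characters and $\omega$ over the $(m+1)$-th roots of unity. Thus
$|\mathcal G|\le q(m+1)$. On input $s\in\ZZ_q$, the randomizer
$\mathcal D_{q,m,\beta}$ does the following.
\begin{itemize}
\item With probability $1-\beta$ it sends $m$ uniform elements of $\ZZ_q$
conditioned on having sum $s$.
\item With probability $\beta$ it sends a \emph{decoy}: $m$ independent samples
from one uniformly chosen member of $\mathcal G$.
\end{itemize}

\begin{lemma}\label{lem:secure}
If two parties run $\mathcal D_{q,m,\beta}$, then for any two pairs of inputs
with the same sum, the probabilities of any view differ by a factor of at most
$1+8q^4(m+1)^3(3/4)^m/\beta^2$.
\end{lemma}

\begin{proof}
Fix a view $v\in\ZZ_q^{2m}$ and let $\Gamma=\max_{u\in\mathcal G}\prod_iu(v_i)$.
Both parties may send a decoy from the maximizing $u$. So the density of $v$
relative to the uniform law is at least $\Gamma\beta^2/(q(m+1))^2$ for all
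inputs.

For functions $a,b$ on $\ZZ_q$, let $T(a,b)$ be the average of
$\prod_{i\in A}a(v_i)\prod_{i\notin A}b(v_i)$ over all $m$-subsets $A$ of
$[2m]$. Then $\binom{2m}mT(a,b)$ is the coefficient of $\omega^m$ in
$\prod_i(\omega a(v_i)+b(v_i))$. Extracting it by averaging over the $(m+1)$-th
roots of unity gives
\[
|T(a,b)|\le(2m+1)\max_\omega\prod_i\Big|\frac{\omega a(v_i)+b(v_i)}2\Big|.
\]
Let $\chi\ne1$ and $u\in\mathcal G$. Since $\frac12\le u\le\frac32$, we have
$1+u^2\le\frac52u$, and hence
\[
\Big|\frac{\omega\chi+u}2\Big|^2
\le\frac u4\Big(\frac52+2\re(\omega\chi)\Big)\le\frac34\,u\,u_{\chi,\omega}.
\]
Thus $|T(\chi,u)|\le(2m+1)(3/4)^m\Gamma$. For distinct characters the same bound
holds for $|T(\chi,\chi')|=|T(\chi\overline{\chi'},1)|$.

Uniform shares of $s$ have density
$\sum_\chi\overline{\chi(s)}\prod_j\chi(y_j)$. So the density of $v$ is a linear
combination of terms $T(a,b)$, with $a$ and $b$ characters or members of
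$\mathcal G$. Apart from the terms just bounded, every coefficient depends only
on the sum of the inputs. The coefficients of the bounded terms have total
modulus at most $2q^2$. The two densities therefore differ by at most
$4q^2(2m+1)(3/4)^m\Gamma$.
\end{proof}

\section{Private Summation}

We start with the upper bound, which is the reduction of~\cite{note} applied to
Lemma~\ref{lem:secure}.

\begin{theorem}\label{thm:upper}
For $2\le h\le n$ and $1/n\le\epsilon\le1$ there is an $h$-robustly
$(\epsilon,0)$-private protocol for real summation with MSE at most
$(2+O(1/n))\,n/(h\epsilon^2)$, in which every party sends $O(\log n)$ messages
of $O(\log n)$ bits.
\end{theorem}

\begin{proof}
Let $q=4n^2$, $\beta=n^{-4}$, $\epsilon'=(1-1/n)\epsilon$ and
$\alpha=e^{-\epsilon'/n}$. Party $i$ rounds $nx_i$ randomly and without bias to
an adjacent integer, adds the difference of two independent
P\'olya$(1/h,\alpha)$ variables, and applies $\mathcal D_{q,m,\beta}$ to the
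result modulo $q$. We choose $m=O(\log n)$ so that the factor in
Lemma~\ref{lem:secure} is at most $e^{\epsilon/n^2}$. The analyzer represents
the sum of the messages in $(-q/2,q/2]$, divides by $n$, and clips to $[0,n]$.

The noise of $h$ parties adds up to a variable with probabilities proportional
to $\alpha^{|k|}$~\cite{GX}. So the sum $s$ of their noisy values is
$\epsilon'$-differentially private. Two vectors of noisy values with the same
sum are joined by fewer than $n$ sum-preserving changes of two coordinates.
Hence, given the noisy values, the probability of a view $v$ lies between
$L(v,s)$ and $e^{\epsilon/n}L(v,s)$ for some function $L$. Averaging over $s$
gives privacy with parameter $\epsilon'+\epsilon/n=\epsilon$.

Suppose nobody sends a decoy. Then the error is at most what it would be without
reduction modulo $q$: if a wraparound occurs, the latter error is at least $n$.
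The noise, the rounding and the decoys thus contribute at most
$2n/(h\epsilon'^2)$, $1/(4n)$ and $n\beta\cdot n^2$ to the MSE.
\end{proof}

The next lemma shows that an additive protocol with few messages is not private.

\begin{lemma}\label{lem:attack}
There is an absolute constant $C$ for which the following holds. Let an
$m$-message protocol be $h$-robustly $(\epsilon,\delta)$-private, with
$\delta\le e^{-\epsilon h}m^{-Cmh}$. Suppose that at scale $\Lambda=\lambda h$
we have $\EE\|x-c_0-\sum_{B\in\pi(y)}\phi(B)\|\le\gamma$ for some $\phi,c_0$.
Then
\[
\gamma+\lambda^{-1/4}\ \ge\ e^{-2\epsilon}m^{-Cm}.
\]
\end{lemma}

\begin{proof}
Let $Q=(8m)^m$ and $K=2(2m+1)^m$. We may assume that $\lambda\ge m^{C'm}$ for a
large constant $C'$. In particular $\sqrt\lambda\ge KQ^2$. We will build a view
from clusters that some inputs can hardly produce, and show that regrouping its
messages does not help those inputs to explain it.

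\emph{The tilt.} By Dirichlet's theorem on simultaneous approximation, for every
$y$ there is an integer $a\in[Q]$ with $\|a\phi(B)\|\le1/(8m)$ for all
$B\in\pi(y)$. Fix an $a$ that works with probability at least $1/Q$ under $g$.
Call $y$ \emph{aligned} if this $a$ works for it, and let $p$ be $g$ conditioned
on alignment. Then $p$ is exchangeable and $p\le Qg$.

The set $I=\{x\in[0,1]:\|a(x-c_0)\|\ge1/4\}$ has measure $1/2$. Let $g_I\le2g$
be the law of $\mathcal R(x)$ for $x$ uniform in $I$. If $x\in I$ and $y$ is
aligned, then $\|x-c_0-\sum_B\phi(B)\|\ge1/(8Q)$. Therefore
\begin{equation}\label{eq:rare}
g_I(\text{aligned})\le16Q\gamma .
\end{equation}

\emph{The cost of cutting a cluster.} Call $y$ \emph{typical} if, for all
disjoint $T_1,\dots,T_j\subseteq[m]$ and all nonempty $B_i\subseteq T_i$,
\[
g(y_{\cup B_i})\prod_i\frac{p(y_{T_i})}{p(y_{B_i})}\ \le\ K\,p(y_{\cup T_i}).
\]
The left side sums to at most one over all values of $y_{\cup T_i}$. So each of
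these at most $(2m+1)^m$ inequalities fails with probability at most $1/K$ under
$p$. Let $p^*\le2p$ be $p$ conditioned on typicality.

Let $\rho(y)$ be the maximum of $\prod_Th\,p(y_T)$ over partitions of $[m]$. A
set of positions \emph{cuts} a cluster if it contains some but not all of its
positions. We claim that if $y$ is typical and $T_1,\dots,T_l$ is a partition of
$[m]$ in which $l'$ parts cut a cluster, then
\begin{equation}\label{eq:cut}
\lambda^{l'/4}\prod_{i\le l}h\,p(y_{T_i})\le\rho(y).
\end{equation}
Indeed, suppose a cluster meets exactly the parts $T_1,\dots,T_j$, with $j\ge2$,
and let $B_i$ be its positions in $T_i$. Typicality, $p\le Qg$
and~\eqref{eq:linked} give
\[
\prod_{i\le j}h\,p(y_{T_i})\le KQ^j\lambda^{1-j}\,h\,p(y_{\cup T_i})
\le\lambda^{(1-j)/2}\,h\,p(y_{\cup T_i}).
\]
Merge these $j$ parts and repeat until no cluster is cut. Each of the $l'$ parts
is merged with some other part, so the number of parts falls by at least $l'/2$.
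This proves~\eqref{eq:cut}.

\emph{The view.} For an exchangeable law $r$ on $\YY^m$ and $v\in\YY^{mh}$, let
\[
Z_r(v)=\sum_{(A_1,\dots,A_h)}\prod_ir(v_{A_i}),
\]
where the sum is over all ways to arrange the positions of $v$ into $h$ ordered
$m$-tuples. If $h$ parties sample from $r$, the view equals $v$ with probability
$Z_r(v)/(mh)!$. Now let $v$ be the concatenation of independent samples
$y^1,\dots,y^h$ from $p^*$, which we call its \emph{rows}.

If an $m$-tuple $A$ of distinct positions meets the rows in the nonempty pieces
$T_1,\dots,T_j$, give it the weight
\[
w(A)=\frac{g_I(v_A)}{\prod_ih\,p(v_{T_i})}\cdot
\begin{cases}\lambda^{-1/4}&\text{if $A$ cuts a cluster of a row,}\\
1&\text{otherwise.}\end{cases}
\]
Call a set of positions \emph{accidental} if it meets at least two rows and its
messages are linked. Let $W$ be the total weight of all tuples. Let $W'\le W$ be
the total weight of the tuples that contain no accidental set. We bound four
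expectations.

\begin{enumerate}
\item For a fixed $A$ with $j$ pieces,
$\PP(v_A=y)\le2^j\prod_ip(y_{T_i})$. Hence $\EE w(A)\le(2/h)^j$. There are at
most $h^jm^{2m}$ such tuples, so $\EE W\le m^{O(m)}$.

\item Suppose $A$ has positive weight, cuts no cluster and contains no
accidental set. Each piece of $A$ is then both a union of clusters of a row and
a union of clusters of $v_A$. Both families are the optimal partition of that
piece, so they coincide as multisets. Thus $v_A$ is aligned. The computation
in~1 and~\eqref{eq:rare} now give $\EE W'\le m^{O(m)}(\gamma+\lambda^{-1/4})$.

\item By~\eqref{eq:linked}, a fixed set of at most $m$ positions with $j\ge2$
pieces is linked with probability at most $(2Q)^j\Lambda^{1-j}$. So the expected
number of accidental sets is at most
$m^{O(m)}\sum_{j=2}^mh(2Q)^j\lambda^{1-j}\le m^{O(m)}h/\lambda\le h/16$.

\item Let $R(v)$ be the sum of $\prod_Th\,p(v_T)$ over all partitions of $[mh]$
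into sets of size at most $m$. Then $R(v)\ge\prod_i\rho(y^i)$. Both $R$ and
$Z_p$ are symmetric in the entries of $v$, so
\[
\EE\frac{R(v)}{Z_p(v)}\le\frac{2^h}{(mh)!}\sum_{v'\in\YY^{mh}}R(v')
\le2^he^{(e-1)h}.
\]
The last step uses the exponential formula
$\sum_N\frac1{N!}\sum_{\mathcal P}h^{|\mathcal P|}=e^{(e-1)h}$, where
$\mathcal P$ ranges over the partitions of $[N]$.
\end{enumerate}

With probability at least $1/2$, none of the four quantities exceeds eight times
its bound. There are then at most $h/2$ accidental sets, so in every arrangement
at least $h/2$ tuples contain none. Applying~\eqref{eq:cut} to each row gives
\[
Z_{g_I}(v)\le\prod_i\rho(y^i)\sum_{(A_1,\dots,A_h)}\prod_iw(A_i)
\le R(v)\,2^h(WW')^{h/2}.
\]
Since $Z_p\le Q^hZ_g$, it follows that
\begin{equation}\label{eq:ratio}
Z_{g_I}(v)\le\zeta^{h/2}Z_g(v),\qquad
\zeta=m^{O(m)}(\gamma+\lambda^{-1/4}).
\end{equation}

Let $\kappa$ be the probability that the view of $h$ parties with uniform inputs
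satisfies~\eqref{eq:ratio}. As $p^*\le2Qg$, we have
$\kappa\ge\frac12(2Q)^{-h}$. With inputs uniform in $I$, the probability is at
most $\zeta^{h/2}\kappa$. Changing all $h$ inputs one at a time gives
$\kappa\le e^{\epsilon h}(\zeta^{h/2}\kappa+h\delta)$. For large $C$ we have
$e^{\epsilon h}h\delta\le\kappa/2$, and so $\zeta\ge e^{-2\epsilon}/4$.
\end{proof}

Together with the inverse theorem this gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $m\ge2$,
$1\le h\le n$, $\epsilon>0$ and $0\le\delta\le e^{-\epsilon h}m^{-Cmh}$. If an
$h$-robustly $(\epsilon,\delta)$-private protocol for real summation sends at
most $m$ messages per party, of any length, and has MSE $\eta n$, then
\[
\eta+\frac hn\ \ge\ e^{-48\epsilon}\,m^{-Cm}.
\]
\end{theorem}

\begin{proof}
We may assume $\eta+h/n\le1$. Take $\Lambda=\sqrt{nh}$, so that
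$\lambda^{-1}=\Lambda/n=\sqrt{h/n}$. Theorem~\ref{thm:inverse} gives
$\gamma+\lambda^{-1/4}\le m^{O(m)}(\eta+h/n)^{1/24}$. Now apply
Lemma~\ref{lem:attack}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:main} have the following immediate
consequence.

\begin{corollary}
Fix $\epsilon>0$ and $0<c\le1/2$. Consider $h$-robustly $(\epsilon,0)$-private
protocols for real summation, and count messages per party in the worst case.
\begin{enumerate}
\item If $h$ and the MSE are both $o(n)$, the number of messages tends to
infinity.
\item If both are $O(n^{1-c})$, it is $\Omega_{\epsilon,c}(\log n/\log\log n)$.
\item For $n^c\le h\le n^{1-c}$, the number of messages needed for MSE
$O_\epsilon(n/h)$ is between $\Omega_{\epsilon,c}(\log n/\log\log n)$ and
$O(\log n)$.
\end{enumerate}
\end{corollary}

\section{Additive Shares from Accuracy}\label{sec:inverse}

In this section we prove Theorem~\ref{thm:inverse}. We first turn the analyzer
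into a function that responds predictably to the arrival of one more party.

\begin{lemma}\label{lem:local}
Let $M$ be the multiset of messages of a Poisson$(n/4)$ number of random
parties, and let $(x,y)$ be an independent random party. There is a unimodular
$U_0$ with
\[
\EE\,|U_0(M+y)-e^{2\pi ix/m}U_0(M)|\le5\sqrt\eta+8/n.
\]
\end{lemma}

\begin{proof}
Run the protocol with $n$ random parties. Let $M_j$ be the multiset of messages
of the first $j$, and put $F(M_j)=\EE[\mathcal A\mid M_j]-(n-j)/2$. The
variables $\Delta_j=F(M_j)-F(M_{j-1})-x_j$ are the increments of the Doob
martingale of $\mathcal A-\sum_ix_i$. Hence $\sum_j\EE\Delta_j^2\le\eta n$. By
symmetry, the conditional expectation of $\Delta_{j+1}$ given parties
$2,\dots,j+1$ is distributed as $\Delta_j$. So $\EE\Delta_j^2$ is nondecreasing,
and $\EE\Delta_{j+1}^2\le2\eta$ for $j\le n/2$. Take $U_0=e^{2\pi iF/m}$, and
$U_0=1$ where $F$ is undefined. By Chebyshev's inequality, the Poisson variable
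exceeds $n/2$ with probability at most $4/n$.
\end{proof}

The main step replaces such a function by a product of functions of single
clusters. We carry it out in the following setting.

Let $\Omega$ be finite, and let $(X,\omega)$ be random with $X\in\Omega^m$ and
$|\omega|=1$. Write $P$ for the law of $X$ and $P_J$ for its marginals. Suppose
that every $X_j$ has the same law $\mu$, of full support, and put
$\mu_J(u)=\prod_{j\in J}\mu(u_j)$. Suppose also that, for some $D\ge1$,
\begin{equation}\label{eq:light}
P_J\le D^{|J|-1}\mu_J\qquad\text{for all nonempty }J\subseteq[m].
\end{equation}
A \emph{configuration} is a finite multiset of points of $[m]\times\Omega$. We
identify $u\in\Omega^m$ with the configuration $\{(j,u_j):j\in[m]\}$. Let $H_t$
be the union of a Poisson$(t)$ number of independent copies of $X$, independent
of $(X,\omega)$.

\begin{lemma}\label{lem:core}
Suppose that for every $t\in(0,k]$ there is a unimodular $U$ with
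$\EE|U(H_t+X)-\omega U(H_t)|\le\eta_0$. Then there are unimodular
$z_1,\dots,z_m$ on $\Omega$ with
\[
\re\EE\Big[\bar\omega\prod_jz_j(X_j)\Big]\ge1-\eta_0-2^{O(m)}(D/k)^{1/4}.
\]
\end{lemma}

Put $d=D/k$. We may assume that $d\le2^{-C'm}$ for a large constant $C'$. Let
$W_t$ be an independent configuration in which the multiplicities of the points
$(j,s)$ are independent Poisson variables with means $t\mu(s)$. Let $f_t$ be the
density of $H_t$ with respect to $W_t$.

Let $N_u(H)$ be the product of the multiplicities in $H$ of the $m$ points of
$u$. Group these points according to the copies of $X$ they come from. Summing
over partitions $\mathcal P$ of $[m]$ and using~\eqref{eq:light}, we get
\begin{equation}\label{eq:count}
\frac{\EE N_u(H_t)}{t^m\mu_{[m]}(u)}
=\sum_{\mathcal P}\prod_{J\in\mathcal P}\frac{tP_J(u)}{t^{|J|}\mu_J(u)}
\le\sum_{\mathcal P}\Big(\frac Dt\Big)^{m-|\mathcal P|}
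\le\Big(1+\frac{mD}t\Big)^m .
\end{equation}

We first find a scale at which adding a copy of $X$ barely changes $f_t$. The
argument integrates the derivative of a relative entropy, as in the area theorem
of coding theory~\cite{MMU}.

\begin{lemma}\label{lem:psi}
There are $t\in[k/2,k]$ and a function $\psi$ with $|\psi|^2=f_t$ such that
\[
\re\EE\big[\bar\omega\,\psi(W_t+X)\overline{\psi(W_t)}\big]
\ge1-\eta_0-2^{O(m)}d^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $r_t=f_t(H_t+X)/f_t(H_t)$. For a Poisson variable $N$ with mean $b$ we have
\begin{equation}\label{eq:poisson}
\EE[NF(N)]=b\,\EE F(N+1).
\end{equation}
So $\EE f_t(W_t+u)$ equals the left side of~\eqref{eq:count}. It follows that
$\EE r_t\le\EE f_t(W_t+X)\le(1+mD/t)^m$.

Consider the relative entropy $L(t)=\EE\ln f_t(H_t)\ge0$. If $H_t$ consists of
$N$ copies of $X$, then $|\ln f_t(H_t)|$ is at most $mt$ plus a constant
(depending on $P$) times $N(\ln(N+1)+|\ln t|)$. Hence $L(t)\to0$ as $t\to0$, and
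we may differentiate term by term. The derivative of $\ln\PP(W_t=H)$ is
$|H|/t-m$, which has mean zero at $H=H_t$. The derivative of $\EE F(H_t)$, for a
fixed $F$, is $\EE[F(H_t+X)-F(H_t)]$. Therefore
\[
L'(t)=\EE\ln r_t\le m\ln(1+mD/t)\le m\sqrt{mD/t}.
\]
Integrating gives $L(k/2)\le m\sqrt{2mDk}$. Since $L(k)\ge0$, some
$t\in[k/2,k]$ has $\EE\ln r_t\ge-3m^{3/2}\sqrt d$. For this $t$,
\[
\EE(\sqrt{r_t}-1)^2\le\EE(r_t-1-\ln r_t)\le2^{O(m)}\sqrt d .
\]
Take $\psi=U\sqrt{f_t}$. The expectation in the statement equals
$\EE[\sqrt{r_t}\,\bar\omega\,U(H_t+X)\overline{U(H_t)}]$. Its real part is at
least $1-\eta_0-\EE|\sqrt{r_t}-1|$.
\end{proof}

Fix these $t$ and $\psi$. We next attach a random phase to each point of a
sample, by Fourier sampling. Let $S=H_t+W_t$, treating repeated points as
distinct. For an assignment $\theta$ of cube roots of unity to the points of
$S$, let
\[
A(S,\theta)=2^{-|S|/2}\sum_{S'\subseteq S}\psi(S')\prod_{v\in S'}\bar\theta_v .
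\]
Given $S$, draw the \emph{marks} $\theta$ with probability proportional to
$|A(S,\theta)|^2$. For $j\in[m]$ and $s\in\Omega$, let $\xi_j(s)$ be the sum of
the marks on the copies of $(j,s)$, divided by $t\mu(s)$.

\begin{lemma}\label{lem:marks}
Given $S$ and all the other marks, each mark has mean of modulus at most $1/2$.
Moreover, for every $u\in\Omega^m$,
\[
\EE\prod_j\xi_j(u_j)=\EE\big[\psi(W_t+u)\overline{\psi(W_t)}\big].
\]
\end{lemma}

\begin{proof}
The conditional law of one mark is proportional to $|b+b'\bar\theta_v|^2$ for
some complex $b,b'$. Its mean is $\bar bb'/(|b|^2+|b'|^2)$, which proves the
first claim.

Let $\EE_0$ refer to $S=W_{2t}$ with independent uniform marks. The average of
$|A(S,\theta)|^2$ over uniform marks is $2^{-|S|}\sum_{S'\subseteq S}f_t(S')$.
This is the density of $H_t+W_t$ with respect to $W_{2t}$. So our marked
configuration has density $|A|^2$ with respect to the law underlying $\EE_0$.
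By~\eqref{eq:poisson},
\[
\EE\prod_j\xi_j(u_j)=2^m\,\EE_0\Big[|A(S+u,\theta)|^2\prod_j\theta_j\Big],
\]
where $\theta_1,\dots,\theta_m$ are uniform marks on the added points. Expand
$|A|^2$ as a sum over pairs of subsets of $S+u$. A pair survives averaging over
the marks only if it is $(S'+u,S')$ with $S'\subseteq S$. What remains is
$\EE_0[2^{-|S|}\sum_{S'\subseteq S}\psi(S'+u)\overline{\psi(S')}]$. Finally, a
uniformly random subset of $W_{2t}$ is distributed as $W_t$.
\end{proof}

For functions $a_j$ on $\Omega$, write
$\sigma(a_1,\dots,a_m)=\EE[\bar\omega\prod_ja_j(X_j)]$, with the expectation
over $(X,\omega)$ only. The last two lemmas give
\begin{equation}\label{eq:start}
\re\EE\,\sigma(\xi_1,\dots,\xi_m)\ge1-\eta_0-2^{O(m)}d^{1/4}.
\end{equation}
The functions $\xi_j$ may be sparse and very large. We round them to unimodular
functions one at a time. As in the argument of Katz and Trevisan for locally
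decodable codes~\cite{KT}, the point is that a small subsample suffices to
determine each rounding, and a small subsample carries little information.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Call the copies of $X$ in $H_t$, and the single points of $W_t$, \emph{units}.
Let $T=\lceil d^{-1/2}\rceil$ and $\tau=t/T$, so that $D/\tau\le4\sqrt d\le1$.
Put each unit in one of $T$ batches, uniformly and independently of everything
else. Without their marks, the batches are independent copies of
$H_\tau+W_\tau$. With their marks, they are exchangeable.

Let $\xi_j^b(s)$ be the sum of the marks on the copies of $(j,s)$ in batch $b$,
divided by $\tau\mu(s)$. Let $\nu_j^b(s)$ be the number of these copies, divided
by $2\tau\mu(s)$. Then $\xi_j=\frac1T\sum_b\xi_j^b$ and $|\xi_j^b|\le2\nu_j^b$.
For fixed $j$ and $b$ the counts are independent Poisson variables, so
\[
\EE\nu_j^b(s)=1,\qquad
\EE\,\nu_j^b(s)\nu_j^b(s')=1+\frac{\mathbf 1[s=s']}{2\tau\mu(s)} .
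\]

\emph{A moment bound.} Let $J,I\subseteq[m]$ be disjoint, with $J$ nonempty, and
let $b_i$ ($i\in I$) be distinct batches. Define
\[
G_J(u_J)=\frac1{\mu_J(u)}\sum_{u_{[m]\setminus J}}P(u)
\prod_{i\in I}\nu_i^{b_i}(u_i).
\]
Expanding the square and using~\eqref{eq:light} gives
\begin{equation}\label{eq:moment}
\EE\sum_{u_J}\mu_JG_J^2
=\sum_{I'\subseteq I}(2\tau)^{-|I'|}\sum_{u_{J\cup I'}}
\frac{P_{J\cup I'}^2}{\mu_{J\cup I'}}\le2^mD^{|J|-1}.
\end{equation}

\emph{Passing to distinct batches.} The quantity $\sigma(\xi_1,\dots,\xi_m)$ is
the average of $\sigma(\xi_1^{b_1},\dots,\xi_m^{b_m})$ over $b\in[T]^m$. For
each $u$, the average of $\EE\prod_j\nu_j^{b_j}(u_j)$ over $b$ is at most
$(1+mD/t)^m$, by the count~\eqref{eq:count} applied to $S$. Tuples of distinct
batches contribute at least $1-m^2/T$ to this average. So the other tuples
contribute at most $2^{O(m)}\sqrt d$. Hence~\eqref{eq:start} also holds for
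$\sigma(\xi_1^{b_1},\dots,\xi_m^{b_m})$ with any distinct $b_1,\dots,b_m$.

\emph{Rounding.} We go through $j=m,\dots,1$. Suppose that unimodular
$z_{j+1},\dots,z_m$ have been chosen as functions of at most $m(m-j)$ marked
batches, which we call used. For distinct unused $b_1,\dots,b_j$, let
\[
\Phi_j=\re\EE\,\sigma(\xi_1^{b_1},\dots,\xi_j^{b_j},z_{j+1},\dots,z_m).
\]
By exchangeability this does not depend on the choice of the $b_i$. Write the
expression inside the expectation as $\sum_s\mu(s)\varphi(s)\xi_j^{b_j}(s)$. The
function $\varphi$ is determined by the used batches and $b_1,\dots,b_{j-1}$.
It satisfies $|\varphi|\le2^mG_{\{j\}}$, with $I=[j-1]$.

Average over $b_j$ in the set $\mathcal V$ of all other batches, and let
$\bar\nu$ be the average of $\nu_j^b$ over $\mathcal V$. The first claim of
Lemma~\ref{lem:marks}, applied to the marks in $\mathcal V$, gives
\[
\Phi_j\le\EE\sum_s\mu(s)|\varphi(s)|\bar\nu(s).
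\]
Condition on the unmarked batches outside $\mathcal V$, and let $N$ be their
number of points. There are at most $m^2$ such batches, so $\EE N\le2m^3\tau$.
Whatever the marks are, $|\varphi|$ is one of $3^N$ fixed functions bounded by
$2^mG_{\{j\}}$. Meanwhile $\bar\nu$ describes an independent Poisson sample of
intensity $t'\mu$, where $t'=2\tau|\mathcal V|\ge t$.

Subtracting an independent copy of this sample gives a sample of intensity
$2t'\mu$ with independent uniform signs. The expected maximum of $3^N$ such
signed sums, with coefficient vectors of Euclidean norm at most $R$, is at most
$R\sqrt{2N\ln3}$. By Jensen's inequality, Cauchy--Schwarz
and~\eqref{eq:moment},
\[
\EE\sum_s\mu|\varphi|(\bar\nu-1)
\le2^{O(m)}\,\EE\Big(\frac Nt\sum_s\mu G_{\{j\}}^2\Big)^{1/2}
\le\frac{2^{O(m)}}{\sqrt T}.
\]
Thus $\EE\sum_s\mu|\varphi|\ge\Phi_j-2^{O(m)}d^{1/4}$.

Choose a unimodular $z_j$ with $z_j\varphi=|\varphi|$, and declare
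$b_1,\dots,b_{j-1}$ used. Define $\varphi'$ like $\varphi$, but with fresh
batches $b_1',\dots,b_{j-1}'$. Then
\[
\Phi_{j-1}=\re\EE\sum_s\mu\varphi'z_j
\ge\EE\sum_s\mu|\varphi|-\EE\sum_s\mu|\varphi-\varphi'|.
\]
To bound the last term, replace $b_i$ by $b_i'$ for one $i$ at a time. Each
replacement changes the function by
\[
\Delta(s)=\frac1\tau\sum_v\pm\,\theta_v\,\Psi(s_v,s).
\]
Here $v=(i,s_v)$ ranges over the points with first coordinate $i$ in batches
$b_i$ and $b_i'$, and the sign records the batch. The kernel $\Psi$ depends only
on other batches, and $|\Psi|\le2^mG_{\{i,j\}}$. Each unit has at most one point
with first coordinate $i$. So given the marked union of the two batches, and all
other batches, the signs are independent and uniform. By~\eqref{eq:moment},
\[
\EE\sum_s\mu|\Delta|^2\le\tau^{-2}\cdot4\tau\cdot4^m\cdot2^mD
\le2^{O(m)}\sqrt d .
\]
We conclude that $\Phi_{j-1}\ge\Phi_j-2^{O(m)}d^{1/4}$. After $m$ steps,
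$\Phi_0=\re\EE\,\sigma(z_1,\dots,z_m)$ satisfies the required bound. Some
outcome of $z_1,\dots,z_m$ does at least as well.
\end{proof}

It remains to check that clusters satisfy~\eqref{eq:light}.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\beta=(\Lambda/n)^{1/6}$. We may assume $\eta\le1$ and $2m^2\beta\le1/2$,
since otherwise the claim is trivial. For a random party $(x,y)$, list the
clusters of $y$, pad the list to length $m$ with empty multisets, and permute it
uniformly. Call the result $X$, and let $\omega=e^{2\pi ix/m}$. We set
$g(\emptyset)=1$.

We first discard clusters that are too rare. Start with a finite,
permutation-invariant set $\mathcal E$ of outputs of probability at least
$1-\beta$. While some multiset $B$ has
$0<\PP(y\in\mathcal E,\,X_1=B)<\beta g(B)$, remove from $\mathcal E$ all outputs
whose list contains $B$. This removes probability at most $m\beta g(B)$. Each
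$B$ is treated at most once, and $\sum_Bg(B)\le m+1$. So at the end
$\PP(y\in\mathcal E)\ge1-2m^2\beta\ge1/2$.

From now on condition on $y\in\mathcal E$. The common law $\mu$ of the $X_j$ has
finite support $\Omega$, and $\mu\ge\beta g$ on $\Omega$. Let $|J|\ge2$ and
$P_J(u)>0$, and let $B$ be the union of the multisets $u_j$ for $j\in J$.
Merging these clusters does not improve the optimal partition, so
$\Lambda g(B)\le\prod_{j\in J}\Lambda g(u_j)$. Empty entries do no harm, as
$\Lambda\ge1$. An unconditioned output contains $B$ with probability at most
$m!\,g(B)$. Hence
\[
P_J(u)\le2\,m!\,g(B)\le2\,m!\,\Lambda^{|J|-1}\beta^{-|J|}\mu_J(u),
\]
and~\eqref{eq:light} holds with $D=2\,m!\,\Lambda/\beta^2$.

Let $k=n/8$ and $t\le k$. The multiset $M$ of Lemma~\ref{lem:local} is
distributed as the messages in $H_t$ together with an independent remainder.
Conditioning the extra party on $\mathcal E$ at most doubles the error in that
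lemma. Fixing the best value of the remainder gives the hypothesis of
Lemma~\ref{lem:core}, with $\eta_0=10\sqrt\eta+16/n$. Since
$D/k=16\,m!\,\beta^4$ and $1/n\le\beta$, we obtain unimodular $z_j$ with
\[
\EE\,\Big|\bar\omega\prod_jz_j(X_j)-1\Big|\le m^{O(m)}(\sqrt\eta+\beta)^{1/2}.
\]
The law of $(X,\omega)$ is invariant under cyclic shifts of $X$, so the same
bound holds for each shift. Multiply the $m$ shifted expressions and write
$\chi=z_1\cdots z_m$. This gives
\[
\EE\,\Big|e^{-2\pi ix}\prod_j\chi(X_j)-1\Big|
\le m^{O(m)}(\sqrt\eta+\beta)^{1/2}.
\]
Set $\chi=1$ outside $\Omega$. Define $\phi$ and $c_0$ by
$e^{2\pi i\phi(B)}=\chi(B)/\chi(\emptyset)$ and
$e^{2\pi ic_0}=\chi(\emptyset)^m$. Then
$\prod_j\chi(X_j)=\exp\big(2\pi i(c_0+\sum_{B\in\pi(y)}\phi(B))\big)$. The
theorem follows from $|e^{2\pi is}-1|\ge4\|s\|$, because outputs outside
$\mathcal E$ contribute at most $m^2\beta$.
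\end{proof}

\begin{remark}
Robustness is used only in Lemma~\ref{lem:attack}, where it makes the attacked
view small enough that linked sets rarely arise by accident.
Theorem~\ref{thm:main} gives nothing when $h=n$. We leave open whether, for
fixed $\epsilon$, constantly many long messages can give $O(1)$ error with
$\delta=0$ when privacy is required only if all $n$ parties are honest. We also
leave open the $\log\log n$ gap between our two bounds.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BC} V.~Balcer and A.~Cheu. Separating local \& shuffled differential
privacy via histograms. ITC 2020.
\bibitem{BCJM} V.~Balcer, A.~Cheu, M.~Joseph and J.~Mao. Connecting robust
shuffle privacy and pan-privacy. SODA 2021.
\bibitem{note} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. Differentially
private summation with multi-message shuffling. arXiv:1906.09116, 2019.
\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. Private summation
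in the multi-message shuffle model. CCS 2020.
\bibitem{CY} A.~Cheu and C.~Yan. Pure differential privacy from secure
intermediaries. TPDP 2022.
\bibitem{GGK} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh and
A.~Velingker. Pure differentially private summation from anonymous messages.
ITC 2020.
\bibitem{GKM} B.~Ghazi, R.~Kumar and P.~Manurangsi. Pure-DP aggregation in the
shuffle model: error-optimal and communication-efficient. ITC 2024.
\bibitem{GKMPS} B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh and A.~Sinha.
Differentially private aggregation in the shuffle model: almost central accuracy
in almost a single message. ICML 2021.
\bibitem{GMPV} B.~Ghazi, P.~Manurangsi, R.~Pagh and A.~Velingker. Private
aggregation from fewer anonymous messages. Eurocrypt 2020.
\bibitem{GX} S.~Goryczka and L.~Xiong. A comprehensive comparison of multiparty
secure additions with differential privacy. IEEE Transactions on Dependable and
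Secure Computing, 2017.
\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai. Cryptography
from anonymity. FOCS 2006.
\bibitem{KT} J.~Katz and L.~Trevisan. On the efficiency of local decoding
procedures for error-correcting codes. STOC 2000.
\bibitem{MMU} C.~M\'easson, A.~Montanari and R.~Urbanke. Maxwell construction:
the hidden bridge between iterative and maximum a posteriori decoding. IEEE
Transactions on Information Theory, 2008.
\end{thebibliography}

\end{document}
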